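# Second-Order Optimality Is the Limit of Efficient Robust Reinforcement Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Defenses against adversarial observation perturbations usually optimize surrogate bounds, which do not say how far the resulting policy is from the best possible defense. We determine how close an efficient method can get, for finite MDPs with Lipschitz rewards and transitions. Let $\epsilon$ be the attack budget and $H$ the effective horizon. Memoryless policies can fall short of the optimal worst-case return by $\Theta(\epsilon H^2)$, whichever regularizer trains them. We give a polynomial-time algorithm whose policy remembers one step and is within $9\epsilon^2H^2$ of the best history-dependent policy. We then prove that this order is optimal. For a fixed discount factor, error $\alpha\epsilon^2H^2$ on inputs of size $n$ takes $n^{\Theta(\log(1/\alpha))}$ memory states and, under the Exponential Time Hypothesis, as much time. For growing horizons, error $\epsilon^{2+\beta}$ is PSPACE-hard for every $\beta>0$, even with one-dimensional states. Random noise of the same magnitude has no such barrier. Finally, we attain the optimal nominal return under a worst-case constraint, violating the constraint only at second order.

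## 1 Introduction

An attacker who slightly alters the observations of a reinforcement learning agent can greatly reduce its return [24]. Regularization is a common defense. Andam, Bentahar and Hedabou [2] recently showed that its main variants all minimize upper bounds on the difference between a policy's nominal and worst-case returns. They used these bounds as surrogates for a constraint on the worst-case return.

Such bounds compare a policy with itself. They leave open the question that motivates them: *how close to the optimal defense can an efficient method get?* Without assumptions the problem is NP-hard [19], and the available equilibrium solver scales exponentially [12]. With Lipschitz rewards and transitions, the known guarantee is first order in the budget $\epsilon$ [22]. An agent that ignores the attack already achieves that order.

We show that the answer is second order, and that the obstacle to going further is specific to adversaries. In a Lipschitz MDP, whatever the agent fails to see is almost erased by the dynamics within one step. Under random noise, a short window of observations therefore gives any desired order of accuracy. An optimal adversary can restore the hidden information as fast as the dynamics erase it.

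Our contributions are the following, where $H=1/(1-\gamma)$.

- **A second-order defense.** A contracting Bellman operator yields, in polynomial time, a policy with one step of memory whose suboptimality is at most $9\epsilon^2H^2$ (Theorem 1). Memoryless policies cannot beat order $\epsilon H^2$ (Proposition 1).
- **The constrained problem.** For the worst-case constraint of [2], we reach the globally optimal nominal return with constraint violation $O(\epsilon^2H^4)$ (Theorem 2).
- **A matching barrier.** Error $o(\epsilon^2H^2)$ is impossible with polynomially many memory states and, under the Exponential Time Hypothesis, in polynomial time (Theorem 3). Error $\epsilon^{2+\beta}$ is PSPACE-hard on the real line (Theorem 4).

| Perturbation | Resources | Best guaranteed suboptimality |
|---|---|---|
| adversarial | no memory, unlimited time | $\Theta(\epsilon H^2)$ |
| adversarial | one step of memory, polynomial time | $O(\epsilon^2H^2)$ |
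| adversarial | polynomial time, or polynomially many memory states | $\Omega(\epsilon^2H^2)$ |
| random | polynomial time | $O(\epsilon^kH^2)$ for every fixed $k$ |

The lower bounds in the table hold for $\gamma\ge1/2$ and $\epsilon\le 1/H$.

## 2 Background and Related Work

### 2.1 Preliminaries

**Lipschitz MDPs.** We consider a finite set of states $\mathcal S$ in a Euclidean space, a finite action set $\mathcal A$, rewards $R(s,a)\in[0,1]$, next-state laws $P(s,a)$, an initial law $\rho_0$, and a discount factor $\gamma\in(0,1)$. The MDP is *Lipschitz* if, for all $s,s',a$,
$$|R(s,a)-R(s',a)|\le\|s-s'\|_\infty,\qquad D_{TV}\big(P(s,a),P(s',a)\big)\le\|s-s'\|_\infty .$$
Other Lipschitz constants are handled by rescaling the states and the budget.

**State-adversarial MDPs (SA-MDPs).** Fix $\epsilon\in(0,1]$ and let $\mathcal B(s)=\{o\in\mathcal S:\|o-s\|_\infty\le\epsilon\}$. At time $t$, an adversary $h$ sees all past states, observations and actions, as well as $s_t$. It then displays an observation $o_t\in\mathcal B(s_t)$. A policy $\pi$ chooses $a_t$ from $(o_0,a_0,\dots,o_t)$. Both may randomize. We write
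$$J(\pi,h)=\mathbb E\sum_{t\ge0}\gamma^tR(s_t,a_t),\qquad J_{\rm wc}(\pi)=\inf_hJ(\pi,h),\qquad J^*_{\rm wc}=\sup_\pi J_{\rm wc}(\pi).$$
The nominal return $J(\pi)$ corresponds to $o_t=s_t$. A policy is *$\delta$-optimal* if $J_{\rm wc}(\pi)\ge J^*_{\rm wc}-\delta$.

**Resources.** An instance is given by tables of rationals, of total bit length $n$. A policy has $K$ *memory states* if it can be implemented by a controller that carries one of $K$ values from each step to the next. The controller may randomize, know the time, and use unlimited computation. A *memoryless* policy has one memory state. A randomized algorithm *runs a policy in time $\tau$* if it spends time at most $\tau$ on preprocessing and on each action.

The Exponential Time Hypothesis (ETH) [11] states that, for some $c>0$, 3-SAT on $v$ variables cannot be solved in time $O(2^{cv})$. Its randomized version also excludes bounded-error algorithms.

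### 2.2 Related Work

**Regularization and pessimism.** SA-Reg [24], Radial [20], WocaR-RL [17] and the constrained methods of [2] train memoryless policies. The closest guarantee to ours is that of Sun and Zheng [22]. For Lipschitz MDPs, they bound the gap between a pessimistic policy and the unattacked optimum by a quantity linear in $\epsilon$.

**History-dependent defenses.** Zhang et al. [25] observed that a fixed attack creates a partially observable MDP (POMDP), and they trained recurrent policies. Kaplowitz et al. [12] proved that memory can strictly help. They compute approximate equilibria through one-sided partially observable games [10], and report running times exponential in the history length. McMahan et al. [19] deduce NP-hardness of defense from the hardness of POMDPs. Proposition 2 below shows that embedding a POMDP as fixed observation noise cannot give our barrier.

**Planning under random noise.** Finite-horizon POMDPs are PSPACE-complete [21], but short windows suffice when the filter forgets its initialization [8, 13, 18]. Our lower bounds show that dynamics that force fast forgetting under every fixed noise kernel do not make the adversarial problem tractable.

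**Borrowed techniques.** Our operator is a game version of Hauskrecht's fast informed bound [9], and is related to the worst-case evaluation operator of [17]. Section 4 uses promised continuation values, as in [1]. To our knowledge, the second-order analysis and the lower-bound construction are new.

## 3 A Second-Order Optimal Defense

All proofs are in Appendix B.

### 3.1 Memoryless Policies

**Proposition 1.** *In every Lipschitz SA-MDP, a greedy optimal policy of the unattacked MDP is $2\epsilon H^2$-optimal. For every $\gamma$ and $\epsilon\le1-\gamma$, there is a six-state Lipschitz SA-MDP in which every memoryless policy is suboptimal by at least $\gamma^3\epsilon H^2/8$.*

Thus no regularizer or multiplier schedule for memoryless policies improves the worst-case order of the undefended policy.

### 3.2 The Hindsight Operator

For $Q:\mathcal S\times\mathcal A\to\mathbb R$, a decision rule $\sigma:\mathcal S\to\Delta(\mathcal A)$, and a law $\mu$ on $\mathcal S$, define
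$$v^\sigma(s)=\min_{o\in\mathcal B(s)}\sum_a\sigma(a|o)Q(s,a),\qquad \Phi_Q(\mu)=\max_\sigma\ \mu\cdot v^\sigma .$$
Computing $\Phi_Q(\mu)$ is a linear program. The *hindsight operator* is
$$(\mathcal TQ)(s,a)=R(s,a)+\gamma\,\Phi_Q\big(P(s,a)\big).$$
It is a $\gamma$-contraction in the sup norm and uses only unattacked transitions. It describes an agent who is told the true state one step late.

The real agent is never told the state, so it uses its previous observation instead. The next lemma shows that the cost of doing so is a product of two small quantities.

**Lemma 1.** *Suppose $|Q(s,a)-Q(o,a)|\le\ell$ whenever $o\in\mathcal B(s)$. Then maximizers $\sigma_\mu$ for $\Phi_Q(\mu)$ can be selected in polynomial time so that, for all $\mu,\mu'$,*
$$\mu\cdot v^{\sigma_{\mu'}}\ \ge\ \Phi_Q(\mu)-8\ell\,D_{TV}(\mu,\mu').$$

Let $Q$ be an approximate fixed point of $\mathcal T$, with the precision given in Appendix B.2. The policy $\pi_1$ plays
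$$a_0\sim\sigma_{\rho_0}(\cdot|o_0),\qquad a_t\sim\sigma_{P(o_{t-1},a_{t-1})}(\cdot|o_t)\quad(t\ge1).$$
More generally, $\pi_k$ plays optimally in the $k$-step game with payoff
$$\sum_{t<k-1}\gamma^tR(s_t,a_t)+\gamma^{k-1}Q(s_{k-1},a_{k-1}),$$
and follows the rule of $\pi_1$ from time $k$ on.

**Theorem 1.** *For every Lipschitz SA-MDP and every $k\ge1$,*
$$J^*_{\rm wc}-J_{\rm wc}(\pi_k)\le 9\gamma^k\epsilon^2H^2 .$$
*The policy $\pi_k$ has $n^{O(k)}$ memory states. It can be computed in time $n^{O(k)}\,\mathrm{poly}(H)$, together with an estimate of $J^*_{\rm wc}$ of the same accuracy.*

## 4 Robustness as a Constraint

Andam et al. [2] propose to optimize nominal performance under a floor on worst-case performance. The global form of their problem is
$$\sup_\pi J(\pi)\quad\text{subject to}\quad J_{\rm wc}(\pi)\ge d. \tag{1}$$
The hindsight relaxation is too generous here, since a delayed true state would reveal whether an attack is under way. We instead let the policy carry one number: the worst-case loss that it may still incur.

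**Theorem 2.** *Suppose (1) is feasible in a Lipschitz SA-MDP. In time $\mathrm{poly}(n,H,1/\epsilon)$ one can compute a policy $\hat\pi$ such that*
$$J(\hat\pi)\ge J(\pi)\ \text{ for every feasible }\pi,\qquad J_{\rm wc}(\hat\pi)\ge d-15\epsilon^2H^4 .$$

## 5 The Second-Order Barrier

### 5.1 Lower Bounds

**Theorem 3.** *There are absolute constants $c,\alpha_0>0$ with the following property. Fix $\alpha\in(0,\alpha_0]$ and rationals $\gamma\in[1/2,1)$ and $\epsilon\in(0,1-\gamma]$. Put $\delta=\alpha\epsilon^2H^2$, and consider Lipschitz SA-MDPs with this discount factor and budget.*

*(a) There are arbitrarily large instances on which every $\delta$-optimal policy has at least $n^{c\log(1/\alpha)}$ memory states.*

*(b) Under ETH, no algorithm approximates $J^*_{\rm wc}$ within $\delta$ in time $O(n^{c\log(1/\alpha)})$. Under randomized ETH, no algorithm runs a $\delta$-optimal policy in that time.*

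For fixed $\gamma$, Theorem 1 with $k=O(\log(1/\alpha))$ matches both bounds up to the constant in the exponent. Since $c$ does not depend on $\epsilon$ or $\gamma$, no fixed polynomial budget improves the order $\epsilon^2H^2$ in either parameter. When the horizon may grow, the barrier is stronger.

**Theorem 4.** *Fix $\beta\in(0,1]$. Consider Lipschitz SA-MDPs with $\mathcal S\subset\mathbb R$, $H\le\epsilon^{-\beta}$ and $1/\epsilon\le n$.*

*(a) There are arbitrarily large instances on which every $\epsilon^{2+\beta}$-optimal policy has $2^{n^{\Omega(1)}}$ memory states.*

*(b) Approximating $J^*_{\rm wc}$ within $\epsilon^{2+\beta}$ is PSPACE-hard. No algorithm runs an $\epsilon^{2+\beta}$-optimal policy in polynomial time unless PSPACE $=$ BPP.*

### 5.2 Random Noise Has No Barrier

For comparison, we adapt the finite-window argument of [13, 18] to our assumption.

**Proposition 2.** *In a Lipschitz SA-MDP, suppose $o_t$ is drawn from a fixed, known kernel $h(\cdot|s_t)$ supported on $\mathcal B(s_t)$. For every $k\ge1$, one can compute in time $n^{O(k)}$ a policy $\pi$ that remembers $k$ steps and satisfies*
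$$J(\pi,h)\ge\sup_{\pi'}J(\pi',h)-2(4\epsilon)^kH^2 .$$

### 5.3 Recall Games

Both lower bounds follow from one exact reduction.

A *recall game* $\mathcal G$ of depth $k\ge1$ is a finite, fully observed, one-player decision process with disjoint layers $\Omega_0,\dots,\Omega_k$. The first state is drawn from a given law on $\Omega_0$. At $\omega_t\in\Omega_t$, the player chooses a move $y_t$. This produces a label $x_t=\varphi(\omega_t,y_t)\in\Sigma$ and, for $t<k$, determines the law of $\omega_{t+1}$. Layers $0,\dots,k-1$ use pairwise disjoint sets of labels.

The player wins if the last label repeats an earlier one, that is, if $x_k\in\{x_0,\dots,x_{k-1}\}$. We write $\mathrm{val}(\mathcal G)$ for the optimal winning probability.

**Theorem 5.** *Let $\mathcal G$ be a recall game of depth $k$, let $\epsilon\le1-\gamma$, and put $\kappa=\gamma^{2k+2}$. In time polynomial in the input length and $1/\epsilon$, one can construct a Lipschitz SA-MDP and a number $\Lambda$ with*
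$$J^*_{\rm wc}=\frac H2+\Lambda\,\mathrm{val}(\mathcal G),\qquad \Lambda\ge\frac{\gamma^{2k+1}\eta^2H^2}{16k^2}.$$
*Here $\eta=\epsilon/8$ in dimension $O(\log|\Sigma|)$, or $\eta=\epsilon/(16|\Sigma|)$ in dimension one.*

*Moreover, there is an adversary $h^\circ$ against which the agent plays $\mathcal G$ repeatedly until an independent absorption time, and observes only the game states and independent uniform noise. If $\pi$ wins play $r\ge 0$ with probability $W_r$, given no absorption, then*
$$J(\pi,h^\circ)\le\frac H2+\Lambda\sum_{r\ge0}(1-\kappa)\kappa^rW_r. \tag{2}$$

The states of the construction lie on long tracks. At each step the position is resampled almost uniformly, and the past affects only the small masses at the two ends. The agent can bet on any imbalance that it sees.

To hide an excess at one end, the adversary must shift mass along the whole track. This turns a signal of order $\eta$ in the prior into a signal of order one in every posterior. The next transition shrinks the signal, and the adversary must amplify it again. The agent's belief therefore retains every label produced so far.

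## 6 Conclusion

For Lipschitz SA-MDPs, the best suboptimality that an efficient defense can guarantee is of order $\epsilon^2H^2$. Memoryless policies miss it by a factor of $1/\epsilon$. One step of memory attains it, and polynomially many memory states improve only the constant. The algorithm suggests a concrete change to regularized training: condition the policy on the previous observation and action, and train it against the next-state law that they predict.

Our results concern explicitly given finite models. The Lipschitz condition is in total variation, so it models systems with process noise. The hard instances use many actions, and the case of a fixed number of actions remains open. We also do not know whether the factor $H^4$ in Theorem 2 is necessary.

# Technical Appendix

## A Background

**Fact 1** [14, 15, 23]. A finite two-player zero-sum game with perfect recall can be solved in time polynomial in the size of its tree. Under perfect recall, a strategy with private random memory is equivalent to one that randomizes afresh at each history.

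**Fact 2** [4, 7, 11]. Under ETH there is $c_0>0$ such that, for every sufficiently large fixed $K$, $K$-Clique on $v$ vertices has no $O(v^{c_0K})$-time algorithm. The same holds for randomized algorithms under randomized ETH.

Indeed, ETH implies that 3-coloring $u$ vertices takes time $2^{\Omega(u)}$. Splitting the vertices into $K$ groups reduces this problem to $K$-Clique on at most $K3^{\lceil u/K\rceil}$ vertices.

**Fact 3** [16]; see also [3, 5]. Consider a CNF formula whose variables are set in order, each either by a fair coin or by a player who sees the earlier values. It is PSPACE-hard to distinguish formulas that the player can satisfy with probability $1$ from those that the player satisfies with probability at most $1/2$.

This is Shamir's public-coin protocol, with the verifier's final computation written as a CNF whose gate variables are set by the player.

**Stakes.** Our examples share the following device. There are two absorbing states, *good* with reward $1$ and *bad* with reward $0$. Each is at distance at least $1$ from every other state. All other states have reward $1/2$ and a *stake* $f(s,a)$ with $|f|\le(1-\gamma)/2$.

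From such a state, the process moves to good with probability $(1-\gamma)/2+f$ and to bad with probability $(1-\gamma)/2-f$. It *survives* with probability $\gamma$. Since the survival probability is constant,
$$J(\pi,h)=\frac H2+\gamma H\sum_{t\ge0}\gamma^{2t}\,\mathbb E f(s_t,a_t), \tag{3}$$
where the expectation refers to the process that always survives.

## B Theoretical Proofs

### B.1 Proof of Proposition 1

Let $V^*,Q^*$ be the optimal functions of the unattacked MDP. Put $J^*=\rho_0\cdot V^*$ and $g(s,a)=V^*(s)-Q^*(s,a)\ge0$. Telescoping gives, for all $\pi$ and $h$,
$$L(\pi,h):=J^*-J(\pi,h)=\mathbb E\sum_t\gamma^tg(s_t,a_t). \tag{4}$$
For $o\in\mathcal B(s)$ we have $|Q^*(s,a)-Q^*(o,a)|\le\epsilon+\gamma\epsilon H=\epsilon H$. Hence
$$|g(s,a)-g(o,a)|\le2\epsilon H. \tag{5}$$
The greedy policy has $g(o_t,a_t)=0$, so its loss is at most $2\epsilon H^2$. Since $J^*_{\rm wc}\le J^*$, the first claim follows.

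For the second claim, use stakes with four further states $c_\pm,u_\pm$ and actions $\pm1$. The states $u_+$ and $u_-$ are at distance $\epsilon$, and all other distances are at least $1$. The process starts uniformly in $\{c_+,c_-\}$. On survival, $c_x$ leads to $u_x$, and $u_x$ leads to a uniform state in $\{c_+,c_-\}$. The stakes are $f(c_x,a)=0$ and $f(u_x,a)=\epsilon ax/2$. This MDP is Lipschitz.

A policy that remembers $c_x$ earns stake $\epsilon/2$ at every odd time. By (3), its return exceeds $H/2$ by
$$\frac{\gamma^3\epsilon H}{2(1-\gamma^4)}\ge\frac{\gamma^3\epsilon H^2}{8}.$$
If the adversary displays $u_+$ at both $u_+$ and $u_-$, every memoryless policy has return $H/2$. ∎

### B.2 Proofs of Lemma 1 and Theorem 1

**Lemma 1.** Put $V(s)=\max_aQ(s,a)$, and let $a_o$ maximize $Q(o,\cdot)$. Call $a$ *admissible at $o$* if $Q(o,a)\ge V(o)-2\ell$. If $a$ is not admissible, then for every $s\in\mathcal B(o)$,
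$$Q(s,a)\le Q(o,a)+\ell<V(o)-\ell\le Q(s,a_o).$$
Moving the mass of inadmissible actions to $a_o$ therefore cannot decrease any entry of $v^\sigma$. Define $\sigma_\mu$ by solving the linear program and making this change.

If $a$ is admissible at $o\in\mathcal B(s)$, then $Q(s,a)\ge V(o)-3\ell\ge V(s)-4\ell$. So $V-4\ell\le v^{\sigma_\mu}\le V$ for every $\mu$, and the vector $\Delta=v^{\sigma_\mu}-v^{\sigma_{\mu'}}$ has entries in $[-4\ell,4\ell]$. Optimality of $\sigma_{\mu'}$ gives $\mu'\cdot\Delta\le0$. Therefore
$$\Phi_Q(\mu)-\mu\cdot v^{\sigma_{\mu'}}=\mu\cdot\Delta\le(\mu-\mu')\cdot\Delta\le8\ell\,D_{TV}(\mu,\mu').\qquad∎$$

**Theorem 1.** Let $\xi=\gamma\epsilon^2/2$. Starting from zero, repeatedly round down to multiples of $\xi/(8H)$ and apply $\mathcal T$. After $O(H\log(H/\xi))$ iterations we obtain $Q=\mathcal TQ'$ with $0\le Q'\le H$ and $\|Q-\mathcal TQ\|_\infty\le\xi$. Since $|\Phi_{Q'}(\mu)-\Phi_{Q'}(\mu')|\le H\,D_{TV}(\mu,\mu')$, Lemma 1 applies to $Q$ with $\ell=\epsilon+\gamma\epsilon H=\epsilon H$.

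Define
$$Y_t=\sum_{u<t}\gamma^uR(s_u,a_u)+\gamma^tQ(s_t,a_t),$$
so that $\mathbb EY_t\to J(\pi,h)$. Let $G_k$ be the value of the $k$-step game with payoff $Y_{k-1}$. Its tree has size $n^{O(k)}$, so Fact 1 gives the time and memory bounds. Writing $\mathbb E_t$ for expectation given the whole history through $a_t$,
$$\mathbb E_t[Y_{t+1}-Y_t]=\gamma^t\big(R(s_t,a_t)+\gamma\,\mathbb E_tQ(s_{t+1},a_{t+1})-Q(s_t,a_t)\big). \tag{6}$$

*Upper bound on $J^*_{\rm wc}$.* Fix any $\pi$. The adversary first best-responds in the $k$-step game, so $\mathbb EY_{k-1}\le G_k$. At each later time, the history determines the decision rule $\sigma$ that $\pi$ is about to use. The adversary displays an observation attaining the minimum in $v^\sigma$. Then $\mathbb E_tQ(s_{t+1},a_{t+1})\le\Phi_Q(P(s_t,a_t))$, and (6) is at most $\gamma^t\xi$ for $t\ge k-1$. Hence
$$J^*_{\rm wc}\le G_k+\gamma^{k-1}H\xi .$$

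*Lower bound on $J_{\rm wc}(\pi_k)$.* Against any adversary, $\mathbb EY_{k-1}\ge G_k$. For $t\ge k-1$, apply Lemma 1 with $\mu=P(s_t,a_t)$ and $\mu'=P(o_t,a_t)$. It gives
$$\mathbb E_tQ(s_{t+1},a_{t+1})\ge\Phi_Q(P(s_t,a_t))-8\epsilon^2H .$$
So (6) is at least $-\gamma^t(\xi+8\gamma\epsilon^2H)$, and
$$J_{\rm wc}(\pi_k)\ge G_k-\gamma^{k-1}H(\xi+8\gamma\epsilon^2H).$$

The two bounds differ by $\gamma^k\epsilon^2H(1+8H)\le9\gamma^k\epsilon^2H^2$, and $G_k$ lies between them. ∎

### B.3 Proof of Theorem 2

We use the loss $L$ from (4).

**Step 1: restricting the actions.** Call $a$ *allowed at $o$* if $g(o,a)\le4\epsilon H^2$. By (5), at any $s\in\mathcal B(o)$ an allowed action costs at most $G:=6\epsilon H^2$, and any other action costs more than $2\epsilon H^2$.

Given $\pi$, let $\pi'$ follow $\pi$ until it first draws an action that is not allowed. From that step on, $\pi'$ plays greedily, at a total cost of at most $2\epsilon H^2$. Thus $L(\pi',h)\le L(\pi,h)$ for every $h$, including the absence of attack. By Fact 1, it suffices to compete with feasible policies that use only allowed actions.

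**Step 2: a surrogate model.** In the surrogate model, $s_{t+1}$ is drawn from $P(o_t,a_t)$, and the cost is still $g(s_t,a_t)$. Without an attack, the two models coincide. For any $\pi$ and $h$, they can be coupled to agree through time $t$ except with probability $t\epsilon$. For policies using allowed actions, their losses therefore differ by at most
$$\sum_t\gamma^tt\epsilon G\le6\epsilon^2H^4=:E.$$

**Step 3: dynamic programming.** Choose $T=O(H\log(2H/\epsilon))$ with $\gamma^TGH\le\epsilon^2$. Let $\mathcal W$ consist of the multiples of $\epsilon^2$ from $0$ up to the first one that is at least $GH$. Let $\mu$ range over $\rho_0$ and the laws $P(o,a)$, and let $w\in\mathcal W$. Put $F_T=0$ and
$$F_t(\mu,w)=\min_\sigma\sum_s\mu(s)\sum_{a,w'}\sigma(a,w'|s)\big[g(s,a)+\gamma F_{t+1}(P(s,a),w')\big]$$
subject to
$$\sum_s\mu(s)\max_{o\in\mathcal B(s)}\sum_{a,w'}\sigma(a,w'|o)\big[g(s,a)+\gamma w'\big]\le w+\epsilon^2 .$$
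Here $\sigma(\cdot|o)$ is a law on pairs $(a,w')$ such that $a$ is allowed at $o$, $w'\in\mathcal W$, and $F_{t+1}(P(o,a),w')<\infty$. An infeasible program has value $\infty$.

These are polynomially many linear programs. The finite values of $F_{t+1}$ occur only in the objectives. The common denominator of a layer therefore grows by polynomially many bits per layer.

Let $w_0$ be the least grid point that is at least $\min\{GH,\ J^*-d+E\}$. The policy $\hat\pi$ starts at $(\rho_0,w_0)$. On seeing $o$, it draws $(a,w')$ from the optimal $\sigma(\cdot|o)$, plays $a$, and continues from $(P(o,a),w')$. From time $T$ on it is greedy.

**Step 4: nominal optimality.** Let $\pi$ be feasible and use allowed actions. For an observation–action history $\tau$ of length $t$, let $\mu_\tau$ be the surrogate law of the next state. Let $u_\tau$ and $w_\tau$ be the nominal and worst-case surrogate losses of $\pi$ over the remaining $T-t$ steps. Since the next state depends only on $\tau$,
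$$u_\tau=\sum_s\mu_\tau(s)\sum_a\pi(a|\tau,s)[g(s,a)+\gamma u_{\tau sa}],$$
$$w_\tau=\sum_s\mu_\tau(s)\max_{o\in\mathcal B(s)}\sum_a\pi(a|\tau,o)[g(s,a)+\gamma w_{\tau oa}].$$
Pair each action with $w_{\tau oa}$ rounded up to the grid. Backward induction then gives $F_t(\mu_\tau,w)\le u_\tau$ for every grid point $w\ge w_\tau$.

Step 2 gives $w_\varnothing\le w_0$, so $F_0(\rho_0,w_0)\le J^*-J(\pi)$. In particular, $\hat\pi$ is well defined. Its nominal loss is exactly $F_0(\rho_0,w_0)$, because greedy play costs nothing without an attack.

**Step 5: the constraint.** Telescoping the constraints shows that, against any adversary, the first $T$ steps of $\hat\pi$ have surrogate loss at most $w_0+\epsilon^2H$. The remaining steps add at most $\epsilon^2$. By Step 2, the true loss is at most
$$J^*-d+2E+\epsilon^2(H+2)\le J^*-d+15\epsilon^2H^4.\qquad∎$$

### B.4 Proof of Theorem 5

**Step 1: construction.** Let $m\le2|\Sigma|$ be the least power of two exceeding $|\Sigma|$. Give each label $x$ its own nonconstant row $e_x\in\{\pm1\}^m$ of the Sylvester–Hadamard matrix. Each $e_x$ sums to zero, and these vectors are orthonormal for $\langle u,v\rangle=\frac1m\sum_ju(j)v(j)$. Put
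$$N=\lceil1/\eta\rceil-1,\qquad\theta=\frac{\eta}{2(N+1)}\ge\frac{\eta^2}4,\qquad\Lambda=\frac{\gamma^{2k+1}H\theta}{k(1-\kappa)} .$$
The stated bound on $\Lambda$ follows from $1-\kappa\le4k/H$.

*States.* We use the stakes of Appendix A. Each game state $\omega$ has a *track*, which contains two kinds of states:

- *cells* $(\omega,p,j)$, with position $p\in\{0,\dots,N+1\}$ and lane $j\in\{1,\dots,m\}$;
- *sites* $(\omega,i)$, with $i\in\{0,\dots,N\}$.

Sites occur only as observations.

*Geometry.* On the line, cell $(p,j)$ lies at $\frac{3\epsilon}2p+\frac{\epsilon j}{4m}$, and site $i$ lies at $\frac{3\epsilon}2(i+\frac12)$.

In dimension $1+\log_2m$, the first coordinate of cell $(p,j)$ is $\frac{3\epsilon}2p$. Its other coordinates are $\epsilon/4$ times the binary digits of $j-1$. Sites have the same first coordinate as on the line, and zeros elsewhere.

In both cases, the tracks are translated to be at distance at least $1$ from each other. Distinct states on a track are at distance at least $2\eta$. The ball around a cell at position $p$ consists of the cells at position $p$ and those of the sites $p-1,p$ that exist.

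*Actions and stakes.* An action is a triple $(y,b,\chi)$, consisting of a move $y$, a bet $b\in\{\pm e_x:x\in\Sigma\}$, and a sign $\chi\in\{-1,0,1\}$. At a cell $(\omega,p,j)$ with $\omega\in\Omega_t$ and $x=\varphi(\omega,y)$, the stake is
$$f=N\theta\,b(j)+\mathbf 1[t=k]\,\theta\chi(-1)^pe_x(j).$$
Thus $|f|\le\eta/2\le(1-\gamma)/2$.

*Transitions on survival.* Call position $0$ the $+$ end and position $N+1$ the $-$ end. If $t<k$, the next game state is drawn as in $\mathcal G$. Independently, the next cell is drawn as follows.

- With probability $\frac N{N+1}$, it is uniform over positions $1,\dots,N$ and all lanes.
- With probability $\frac1{N+1}\cdot\frac t{t+1}$, it is the end with sign $(-1)^p$ in the same lane $j$.
- With probability $\frac1{N+1}\cdot\frac1{t+1}$, a uniform lane $j'$ is drawn, and it is the end with sign $e_x(j')$ in that lane.

For $z\in[-1,1]^m$, define a law on cells by
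$$\mu_z(p,j)=\frac1{m(N+1)}\times\begin{cases}(1+z(j))/2,&p=0,\\ 1,&1\le p\le N,\\ (1-z(j))/2,&p=N+1.\end{cases}$$
Initially, and after each step in layer $k$, a new play of $\mathcal G$ begins with an independent cell drawn from $\mu_0$. Each site has the same transition law as the cell $(0,1)$ of its track.

*The Lipschitz property.* Two states on one track have equal rewards. Under the same action, their stakes differ by at most $\eta$, and their survival laws differ by at most $1/(N+1)\le\eta$ in total variation. Their transition laws therefore differ by at most $2\eta$. All other pairs of states are at distance at least $1$.

From now on, we work with the process that always survives, and $t$ counts steps within the current play. Given sites $i_0,i_1,\dots$, write
$$\zeta_t=(-1)^{i_t},\qquad Z_{u,t}=\prod_{u<v<t}\zeta_v\quad(u<t).$$

**Step 2: the adversary $h^\circ$.** The adversary maintains
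$$z_0=0,\qquad z_{t+1}=\frac{t\,\zeta_tz_t+e_{x_t}}{t+1}.$$
Thus $z_t=\frac1t\sum_{u<t}Z_{u,t}e_{x_u}\in[-1,1]^m$ for $t\ge1$.

At a cell with $1\le p\le N$, it displays site $p$ with probability $(1+z_t(j))/2$, and site $p-1$ otherwise. At the two ends it displays the only available site.

We claim that the current cell has law $\mu_{z_t}$, given $\omega_t$ and the agent's earlier observations, actions and private randomness. This holds at $t=0$. If it holds at time $t$, then for every site $i$ and lane $j$,
$$\Pr[i_t=i,\ p_t=i,\ j_t=j]=\frac{1+z_t(j)}{2m(N+1)},\qquad\Pr[i_t=i,\ p_t=i+1,\ j_t=j]=\frac{1-z_t(j)}{2m(N+1)} .$$
So the site and the lane are independent and uniform, and
$$\mathbb E\big[(-1)^{p_t}\mid i_t,j_t\big]=\zeta_tz_t(j_t). \tag{7}$$
The agent's action carries no further information about the cell. Therefore the next cell is the $+$ end of lane $j$ with probability
$$\frac1{m(N+1)}\left(\frac t{t+1}\cdot\frac{1+\zeta_tz_t(j)}2+\frac1{t+1}\cdot\frac{1+e_{x_t}(j)}2\right)=\mu_{z_{t+1}}(0,j).$$
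The $-$ end is symmetric, and the interior cells have the required mass. This proves the claim. In particular, the displayed sites are independent uniform noise.

Since the lane is uniform, every bet has mean zero. By (7), the last term of the stake has conditional mean $\theta\chi\zeta_k\langle e_{x_k},z_k\rangle$. The labels $x_0,\dots,x_{k-1}$ are distinct, so orthonormality shows that this mean is
$$\frac\theta k\,\chi\zeta_kZ_{u,k}\quad\text{if }x_k=x_u\text{ for some }u<k,\qquad 0\quad\text{if the play is lost}. \tag{8}$$
Substituting into (3) proves (2). Since $W_r\le\mathrm{val}(\mathcal G)$, we obtain $J^*_{\rm wc}\le H/2+\Lambda\,\mathrm{val}(\mathcal G)$.

**Step 3: a policy $\pi^\circ$.** The policy takes its moves from an optimal deterministic strategy for $\mathcal G$. It can do so because every observation reveals the track. If it is shown a cell at position $p$, it treats this as site $\min(p,N)$. Against any adversary, we then have $p_t\in\{i_t,i_t+1\}$, and hence
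$$\psi_t:=\zeta_t(-1)^{p_t}=1+2i_t-2p_t. \tag{9}$$

For $u\le t$ and $u<k$, let $w_{t,u}=\Pr[x_k=x_u\mid\omega_0,\dots,\omega_t]$ under the chosen strategy. Define
$$D_t=\sum_{u<t}w_{t,u}Z_{u,t}\,e_{x_u}.$$
The events $\{x_k=x_u\}$ are disjoint, so $D_t$ lies in the convex hull of the bets. This hull is symmetric about $0$. The policy can therefore place a random bet with mean
$$\gamma^{2(k-t)}\cdot\frac tk\cdot\frac{N-2i_t}N\,D_t .$$
In the last layer it chooses $\chi=\zeta_kZ_{u,k}$ if $x_k=x_u$, and $\chi=0$ if the play is lost. In both cases $\chi e_{x_k}=\zeta_kD_k$. By (8) and (3),
$$J(\pi^\circ,h^\circ)=H/2+\Lambda\,\mathrm{val}(\mathcal G).$$

**Step 4: every adversary gives $\pi^\circ$ the same return.** Fix any adversary and any one play. Put
$$U_t=\mathbb E[\psi_tD_t(j_t)],\qquad X_t=\mathbb E[(N-2i_t)D_t(j_t)].$$
The discounted stakes of the play sum to
$$\sum_{t=0}^k\gamma^{2t}\,\mathbb Ef_t=\frac{\gamma^{2k}\theta}k\Big(kU_k+\sum_{t=1}^ktX_t\Big). \tag{10}$$
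By (9), the displayed site cancels from the sum
$$U_{t+1}+X_{t+1}=\mathbb E\big[(N+1-2p_{t+1})D_{t+1}(j_{t+1})\big].$$

For $t<k$, condition on the history through $a_t$ and on $\omega_{t+1}$. This determines $D_{t+1}$. The factor $N+1-2p$ averages to zero over the interior positions and equals $\pm(N+1)$ at the $\pm$ end. The conditional expectation is therefore
$$\frac t{t+1}(-1)^{p_t}D_{t+1}(j_t)+\frac1{t+1}\langle e_{x_t},D_{t+1}\rangle .$$
Averaging over $\omega_{t+1}$ replaces $D_{t+1}$ by $\zeta_tD_t+w_{t,t}e_{x_t}$. Since $\langle e_{x_t},D_t\rangle=0$, we obtain
$$(t+1)(U_{t+1}+X_{t+1})=tU_t+C_t,\qquad C_t:=\mathbb E\Big[w_{t,t}\big(1+t(-1)^{p_t}e_{x_t}(j_t)\big)\Big].$$
Summing over $t=0,\dots,k-1$ shows that the bracket in (10) equals $\sum_{t<k}C_t$.

The moves of $\pi^\circ$ depend only on the game states. Survival transitions depend on an action only through its move. Hence the law of $(\omega_0,\dots,\omega_t,p_t,j_t)$ does not depend on the adversary, and neither does $C_t$.

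By (3), $J(\pi^\circ,h)=J(\pi^\circ,h^\circ)$ for every $h$. Thus $J^*_{\rm wc}\ge H/2+\Lambda\,\mathrm{val}(\mathcal G)$, which matches Step 2. ∎

### B.5 Proofs of Theorems 3 and 4

We first record two consequences of Theorem 5.

**Lemma 2.** *Suppose that either $\mathrm{val}(\mathcal G)=1$ or $\mathrm{val}(\mathcal G)\le1-\Gamma$, and let $\delta\le\Lambda\Gamma/4$. An estimate of $J^*_{\rm wc}$ within $\delta$ decides which case holds. So does sampling $\mathrm{poly}(H,k,1/\Gamma)$ actions of a $\delta$-optimal policy, with bounded error.*

*Proof.* The values in the two cases differ by at least $\Lambda\Gamma$, which gives the first claim.

If $\mathrm{val}(\mathcal G)=1$, then (2) gives $\sum_r(1-\kappa)\kappa^r(1-W_r)\le\Gamma/4$. The first $\lceil H\rceil$ plays carry weight at least $1-\gamma^H>1/2$. So one of them has $W_r\ge1-\Gamma/2$. In the other case, $W_r\le1-\Gamma$ for all $r$.

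We can estimate these probabilities within $\Gamma/8$ by repeatedly simulating the policy on game states and uniform sites. ∎

**Lemma 3.** *For $k\ge1$ and $q\ge4$, there is a recall game of depth $k$, with $kq$ labels and size $\mathrm{poly}(k,q)$, such that every $(\Lambda/4)$-optimal policy for its SA-MDP has at least $q^{k/4}$ memory states.*

*Proof.* In each layer $t<k$, the state is an independent uniform symbol from an alphabet $\Sigma_t$ of size $q$, and it is its own label. In layer $k$, the state is a uniform index $u<k$, and the move names a label in $\Sigma_u$. The value is $1$.

By (2), a $(\Lambda/4)$-optimal policy wins some play with probability at least $3/4$. Let $M$ be its memory just before the last step of that play. The last observation is independent of $(M,x_0,\dots,x_{k-1})$. Let $\mathrm{err}_u$ be the error probability on index $u$. Independence of the symbols and Fano's inequality [6] give
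$$I(M;x_0,\dots,x_{k-1})\ge\sum_uI(M;x_u)\ge\sum_u\big((1-\mathrm{err}_u)\log_2q-1\big)\ge k\big(\tfrac34\log_2q-1\big)\ge\tfrac k4\log_2q .$$
So $M$ takes at least $q^{k/4}$ values. ∎

**Theorem 3.** Take $\eta=\epsilon/8$. Since $\gamma\ge1/2$,
$$\Lambda\ge\frac{2^{-2k-1}}{1024\,k^2}\,\epsilon^2H^2 .$$
Let $K=\lfloor\log_8(1/\alpha)\rfloor$, so that $\alpha\le 8^{-K}$. If $\alpha_0$ is small enough, then $\delta\le\Lambda/(4K^2)$ for both $k=K$ and $k=K+1$.

(a) Apply Lemma 3 with $k=K$ and let $q\to\infty$. The instance has size $n=O(q^{C})$. Here $C$ is absolute, while the implied constant may depend on $K,\gamma,\epsilon$. For large $q$, we get $q^{K/4}\ge n^{K/(8C)}$.

(b) Given a graph with $v$ vertices and at least one edge, build the following recall game of depth $K+1$.

- In layer $t<K$, the player chooses a vertex $v_t$, and the label is $(t,v_t)$.
- In layer $K$, the state is a uniform pair $a<b$ of indices below $K$. The player chooses an ordered edge $(u,u')$, and the label is a dummy symbol.
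- In layer $K+1$, the state is $(a,u)$ or $(b,u')$ with equal probability, and it is its own label.

If the graph has a $K$-clique, the value is $1$. Otherwise some pair $(v_a,v_b)$ is not an edge. That pair is drawn with probability at least $2/K^2$, and the player then loses with probability at least $1/2$. So Lemma 2 applies with $\Gamma=1/K^2$.

The SA-MDP is built in time $O(v^{C})$ with $C$ absolute. For small enough $c$ and $\alpha_0$, an algorithm as in (b) would solve $K$-Clique in time $O(v^{c_0K})$. This contradicts Fact 2. ∎

The same test applies to a time-bounded algorithm for (1), run with $d=H/2+\Lambda$. This constraint is feasible when a clique exists, and no policy wins with probability above $1-\Gamma$ when none exists. So under randomized ETH, for fixed $\gamma\ge1/2$, the violation in Theorem 2 cannot be reduced to $o(\epsilon^2)$.

**Theorem 4.** Use the one-dimensional construction with $\gamma=1-1/(4k)$. Then $H=4k$ and $\gamma^{2k+1}\ge1/4$. If $|\Sigma|\le4k$, it follows that
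$$\Lambda\ge\frac{\eta^2}{4}\ge\frac{\epsilon^2}{2^{14}k^2}.$$
For an integer $M\ge1$, choose $1/\epsilon=(2^{17}k^2M)^{\lceil1/\beta\rceil}$. Then
$$\epsilon^{2+\beta}\le\frac{\Lambda}{8M},\qquad H\le\epsilon^{-\beta},\qquad\epsilon\le1-\gamma .$$
Every track has more than $1/\epsilon$ states, so $1/\epsilon\le n$.

(a) Take $M=1$ and apply Lemma 3 with $q=4$. The instance has size $\mathrm{poly}(k)$, and the policy needs $2^{k/2}$ memory states.

(b) Take a formula from Fact 3 with $k$ variables and $M$ clauses. In layer $t<k$, the state contains a fresh coin. Variable $t$ is set by this coin or by the move, according to its type. The label is the literal made true. In layer $k$, the state is a uniform clause, and the player names one of its literals.

The value is $1$ in the first case of Fact 3, and at most $1-1/(2M)$ in the second. Lemma 2 with $\Gamma=1/(2M)$ gives both claims, and the reduction takes polynomial time for fixed $\beta$. ∎

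### B.6 Proof of Proposition 2

For a prior $\mu$, let $\mu^o$ be the posterior given observation $o$. If $o$ has probability zero, let $\mu^o$ be the point mass at $o$. Put $\Psi(\mu,o,a)=\sum_s\mu^o(s)P(s,a)$.

Under priors $\mu$ and $\nu$, the joint laws of $(s,o)$ differ by $D_{TV}(\mu,\nu)$, and the laws of $o$ differ by at most that amount. By the triangle inequality, when $o$ is generated from $\mu$,
$$\mathbb E\,D_{TV}(\mu^o,\nu^o)\le2D_{TV}(\mu,\nu).$$
Both posteriors are supported on $\mathcal B(o)$, which has diameter at most $2\epsilon$. So for every action $a$,
$$D_{TV}\big(\Psi(\mu,o,a),\Psi(\nu,o,a)\big)\le2\epsilon\,D_{TV}(\mu^o,\nu^o).$$

Let $\mu_t$ be the true law of $s_t$ given the earlier observations and actions. Obtain $\hat\mu_t$ by applying only the last $\min(t,k)$ updates to $\rho_0$. Then $\hat\mu_t=\mu_t$ for $t\le k$. Under every policy, the two inequalities give $\mathbb E\,D_{TV}(\mu_t,\hat\mu_t)\le(4\epsilon)^k$.

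Drawing $s_t$ afresh from $\mu_t$ at each step leaves the return of every policy unchanged. Drawing it from $\hat\mu_t$ instead defines an MDP whose state is the current observation together with the last $k$ observation–action pairs. This MDP has size $n^{O(k)}$ and is solved by linear programming.

Under any policy, the two processes can be coupled to agree through time $t$ except with probability $t(4\epsilon)^k$. Their returns therefore differ by at most $(4\epsilon)^kH^2$. An optimal policy of the window MDP loses at most twice this amount. ∎
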